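# Deciding Equilibrium Existence under MINthenMAX in Games with Ambiguous Player Types and Few Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under type ambiguity, a player knows the possible types of the others but has no prior over them. Nehama showed that a mixed equilibrium always exists when players maximize their worst outcome (MIN). He also showed that it may fail to exist when they break ties by their best outcome (MINthenMAX). We study how hard it is to decide whether an exact mixed MINthenMAX equilibrium exists. The numbers of players and actions are fixed, values are private, and every combination of types is possible.

Disregarding players who have no choice, the problem is polynomial if there is at most one player or if every player has two actions. It is NP-hard for 2×3 games, and complete for the existential theory of the reals in every other case. In these other cases, equilibria can require any prescribed real algebraic number.

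The NP-hardness extends to every refinement of MIN that satisfies Nehama's axioms and breaks some tie between two non-constant actions at a rational worst outcome. In contrast, in two-player games where one player has two actions, an exact MIN equilibrium can be found in polynomial time.

**Keywords:** Games with ambiguity, MINthenMAX equilibrium, Equilibrium existence, Existential theory of the reals

## 1 Introduction

A player who knows which preferences his opponent might have, but not how likely they are, has no expectation to maximize. Nehama [10] calls this situation *type ambiguity* and studies two decision models for it. Under MIN, which is Wald's principle, an action is judged by its worst outcome. Under MINthenMAX, ties are then broken by the best outcome.

Nehama characterizes MINthenMAX as the finest refinement of MIN satisfying three axioms. He proves that every finite game has a mixed equilibrium under MIN (a MIN-NE), and exhibits a 2×2 game with no mixed MINthenMAX-NE. For coordination games and bilateral trade, he shows that pure MINthenMAX-NE exist and describes them.

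In this work we ask how far such descriptions can be extended. It is natural to expect a usable criterion for existence at least when there are few actions, since a player facing ambiguity cares only about the convex hull of the mixed actions of the opposing types. We show that, unless P = NP, there is no efficient criterion once one player has three actions and another has two.

Section 2 gives the model and the main theorem. Section 3 treats 2×3 games, Section 4 treats larger games, and Section 5 gives the upper bounds.

### Equilibrium under MINthenMAX preferences

We fix the number of actions of each player, which we call the *format*, and let only the lists of types grow. Values are private and all type vectors are possible. Theorem 3 gives the complexity of deciding whether a mixed MINthenMAX-NE exists. Here ∃ℝ is the class of problems reducible to solving polynomial inequalities over the reals.

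| Format (players with one action omitted) | Complexity |
|---|---|
| at most one player, or 2×2×⋯×2 | polynomial time |
| 2×3 | NP-hard, and in ∃ℝ |
| all others, including 2×4, 3×3 and 2×2×3 | ∃ℝ-complete |

For every format in the last row and every real algebraic number α, there is a game that has equilibria, all of which need α in order to be written down (Corollary 9).

### Weaker tie-breaking rules

Nehama's axioms allow a family of preferences between MIN and MINthenMAX, and one might look in it for a tractable compromise. We show that NP-hardness in 2×3 games holds for every member that breaks even one tie between two non-constant actions with a rational worst outcome (Theorem 5). Under MIN itself, an exact equilibrium of a 2×k game can be found in polynomial time, and with bounded algebraic degree (Proposition 11). In these games, then, the difficulty comes from the tie-breaking.

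### Equilibrium existence beyond expected utility

Fiat and Papadimitriou [6] raised the question of deciding equilibrium existence for players who do not maximize expectation. The closest hardness results we know are due to Mavronicolas and Monien [9], for valuations such as expectation plus variance. They prove NP-hardness for two players with many actions, and for many players with two actions. Like them, we use a small configuration with no equilibrium to eliminate unwanted profiles.

Existence for worst-case players was also established by Aghassi and Bertsimas [2]. Gangwani and Sinha [7] show that two-player games with coherent risk measures can have only irrational equilibria. For ordinary Nash equilibria, ∃ℝ-completeness is known for constrained existence questions with three players [12, 5]. Two-player Bayesian games always have rational equilibria [8], although Rubinstein [11] showed that approximating one is PPAD-hard even with a constant number of actions.

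In a Bayesian reduction, the prior and the payoffs can tie a type to particular opposing types. That is impossible in our setting, where every type faces the same set of mixed actions and cannot tell who plays which. We therefore store the instance in the shape of a convex polygon. We start from the algebraic problem of Abrahamsen, Adamaszek and Miltzow [1]. We also borrow their device of supplying exactly as many points as there are places that need one.

## 2 Model

A game of *format* $k_1\times\cdots\times k_n$ has $n$ players, where player $i$ has $k_i$ actions and a finite non-empty set of types. Each type has its own rational payoff table over action profiles, and every vector of types is a possible state of the world. This is a special case of the model of [10]. The input to our problems is the list of tables.

A strategy assigns a mixed action to each type. Given the others' strategies, a mixed action yields one expected payoff for each vector of opposing types. The least of these is its *worst outcome* $m$, and the greatest is its *best outcome* $M$.

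### 2.1 Preferences and equilibria

**Definition 1 (MIN and MINthenMAX).** MIN compares mixed actions by $m$. MINthenMAX compares them by $(m,M)$, lexicographically. An *equilibrium* under a preference is a profile in which every type plays a most preferred mixed action.

A preference satisfying Nehama's axioms (monotonicity, state symmetry, and independence of irrelevant information) depends only on $(m,M)$. This is [10, Lemma 11]; see also Arrow and Hurwicz [3]. We may therefore describe his family as follows.

**Definition 2 (Refinement).** A *refinement* of MIN is a weak order on pairs $m\le M$ that strictly prefers a larger $m$, and for equal $m$ weakly prefers a larger $M$. It is *effective* if $(m,M)\prec(m,M')$ for some $m<M<M'$ with $m$ rational.

MINthenMAX is effective and MIN is not. A MINthenMAX best response is a best response under every refinement, and a best response under any refinement is a MIN best response.

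**Theorem 3.** *Fix a format, and disregard the order of the players and those who have only one action. Deciding whether a game of this format has a mixed MINthenMAX-NE is*

1. *solvable in polynomial time if at most one player remains, or if all remaining players have two actions;*
2. *NP-hard and in ∃ℝ if the format is 2×3;*
3. *∃ℝ-complete otherwise.*

### 2.2 Building blocks

We identify a mixture of two actions with a number $z\in[0,1]$. When the row player has two actions, $a$ and $b$ denote the least and the greatest numbers played by his types.

We identify a mixture of three actions with a point $(p,q)$ of the triangle $\Delta$ with vertices
$$Q=(-1,0),\qquad P=(1,0),\qquad R=(0,2).$$
Any function that is affine in each player's point defines a payoff table. The arc $q=1-p^2$, $|p|\le1$, lies in $\Delta$. Its tangent at $p=s$ is the zero set of
$$u_s(p,q)=q+2sp-1-s^2,$$
and we have
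$$u_s(p,1-p^2)=-(p-s)^2,\quad u_s(Q)=-(1+s)^2,\quad u_s(P)=-(1-s)^2,\quad u_s(R)=1-s^2 .$$

We *restrict* a type to some of his actions by making the others strictly dominated. A *constant* type is restricted to one action.

**Lemma 4.** *Let $Y$ be the set of mixed actions played by the types of one opponent, and let $f,g$ be affine.*

1. *Suppose a type gets $f(x)g(y)$ from playing $x$ against $y$, that $f$ has a zero among his mixed actions, and that $g$ takes both signs on $Y$. Under any refinement, his best responses are exactly the zeros of $f$.*
2. *Suppose a type is restricted to two actions, $V$ with payoff $g(y)$ and $W$ with payoff $0$. Under any refinement, he plays $W$ if $g<0$ somewhere on $Y$, and $V$ if $g>0$ throughout $Y$. Under MINthenMAX he also plays $V$ if $\min_Y g=0<\max_Y g$.*

*Proof.* In part 1, a zero of $f$ yields $0$ in every state, and any other action has a negative worst outcome. In part 2, playing $V$ with probability $w$ yields the pair $(w\min_Y g,\ w\max_Y g)$. ∎

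We call a type as in part 2 a *switch*, and describe it as "$V$ if $g\ge0$ on $Y$, else $W$".

## 3 Games of format 2×3

**Theorem 5.** *Fix an effective refinement of MIN. From a 3-CNF formula one can construct in polynomial time a 2×3 game with the following properties. If the formula is satisfiable, the game has a mixed MINthenMAX-NE. Otherwise it has no mixed equilibrium under the refinement. In particular, deciding existence under the refinement is NP-hard.*

*Proof.* There are rationals $m$ and $d>0$ with
$$(m,\,m+\tfrac34d)\prec(m,\,m+d).$$
To see this, take $m,M,M'$ from Definition 2. Start from a positive rational $d_0\le M-m$ and multiply it by $4/3$ until it exceeds $M'-m$. Some step must be a strict improvement.

*The formula.* As in Tovey [13], replace the occurrences of each variable by new variables tied together by a cycle of implications. Every variable now occurs exactly three times, with both signs. Number the occurrences $1,\dots,N$ so that those of each variable are consecutive, with the minority sign in the middle. Complementary occurrences then have adjacent numbers.

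Put $\delta=1/(4N)$, and represent occurrence $j$ by the point $F_j=(j\delta,\,1-j^2\delta^2)$. Join the occurrences of each clause by a path, whose edges we call *chords*. A clause with $k$ occurrences has $k-1$ chords.

*Column types.* The column player has three actions and the following types:

- a constant type playing $Q$;
- a switch $S_1$: $P$ if $b\le2/3$, else $R$;
- a switch $S_2$: $P$ if $a\ge1/3$, else $Q$;
- for each chord $jk$, a type with payoff $(z-\frac13)g_{jk}(y)$, where $g_{jk}$ is a non-zero affine function vanishing on the line $F_jF_k$.

Let $Y$ be the set of points they play. It always contains $Q$.

*Row types.* Each row type has payoff $m+d\,r(z)\,\ell(y)/\ell(Q)$. Here $r$ is affine with maximum $1$ on $[0,1]$, and $\ell$ is affine with a positive maximum over $\Delta$ at $Q$.

If $\ell<0$ somewhere on $Y$, such a type plays the zero of $r$. Otherwise he plays a point with $r>3/4$: this is clear if $\min_Y\ell>0$, and follows from the choice of $m,d$ if $\min_Y\ell=0$. Under MINthenMAX he then plays $r=1$.

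We use three kinds of row types, with $\mu_j=(j+\frac12)\delta$.

| Type | $r(z)$ | $\ell$ | Play if $\ell<0$ somewhere on $Y$ | Play otherwise |
|---|---|---|---|---|
| *inner*, for each complementary pair $j,j+1$ | $2z-1$ | $-u_{\mu_j}-\delta^2$ | $1/2$ | $>7/8$ |
| *outer*, for each occurrence $j$ | $1-z$ | $-u_{j\delta}$ | $1$ | $<1/4$ |
| one *watcher* | $z$ | $3/4-p$ | $0$ | $>3/4$ |

*From an assignment to an equilibrium.* Choose a true occurrence in each clause, and put the chord types of the clause on the points $F_j$ of its other occurrences. This is possible by orienting the path away from the chosen occurrence. Let $S_1$ play $P$ and $S_2$ play $Q$.

Every complementary pair $j,j+1$ contains a false occurrence. Its point is occupied and has $u_{\mu_j}=-\delta^2/4$. Under MINthenMAX the inner types therefore play $1/2$, while the outer types and the watcher play $0$. So $a=0$ and $b=1/2$, and all column types best-respond by Lemma 4.

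*From an equilibrium to an assignment.* Consider an equilibrium under the refinement. By the table, $b\ge1/2$, and neither $a$ nor $b$ equals $1/3$ or $2/3$. Hence both switches act as described.

If $a>1/3$, then $S_2$ plays $P$ and the watcher plays $0$, a contradiction. So $a<1/3<b$. It follows that $S_2$ plays $Q$ and that every chord type plays on his line.

The line through the points of the arc above $s,s'\le1/4$ is $q=1+ss'-(s+s')p$. It misses the part of $\Delta$ where $p>3/4$, since $q<1/2$ there.

Suppose $b>2/3$. Then $S_1$ plays $R$, so no point of $Y$ has $p>3/4$, and the watcher plays above $3/4$. The outer types play $1$ because $u_{j\delta}(R)>0$. The inner types always play at least $1/2$. This contradicts $a<1/3$.

Thus $b<2/3$, and $S_1$ plays $P$. The outer types certify that $u_{j\delta}\le0$ on $Y$ for all $j$, so the type of chord $jk$ plays on the *segment* $F_jF_k$. Assign him to an endpoint that has weight at least $1/2$ in his point.

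For a complementary pair $j,j+1$, the inner type certifies that some $y\in Y$ has $u_{\mu_j}(y)>-\delta^2$. This point is not $P$ or $Q$. Nor can it belong to a chord type assigned outside $\{j,j+1\}$, because such a type has $u_{\mu_j}\le-\frac12\cdot\frac94\delta^2$. So no two unassigned occurrences are complementary.

Each clause has fewer chords than occurrences, so it has an unassigned occurrence. Making these occurrences true satisfies the formula. ∎

## 4 Larger formats

A *system* consists of variables $x$, each with a closed interval $I_x$ with rational endpoints, and equations of the forms $x_1+x_2=x_3$ and $x_1x_2=x_3$. A solution must respect the intervals. We write $B\ge1$ for a rational bound on the absolute values of the endpoints.

Deciding solvability is ∃ℝ-hard. Indeed, it includes the ∃ℝ-complete problem ETR-INV [1, Theorem 7], in which the variables range over $[1/2,2]$ and the equations are $x=1$, $x_1+x_2=x_3$ and $x_1x_2=1$.

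**Definition 6.** A game *encodes* a system if, for every subfield $K\subseteq\mathbb R$, the game has a MINthenMAX-NE with all probabilities in $K$ exactly when the system has a solution in $K$.

**Lemma 7.** *Given a system, one can construct in polynomial time a 2×4 game that encodes it, and also a 2×2×3 game that encodes it.*

*Proof sketch.* (The full proof is in Appendix A.) Indifferent column types place points near the arc. One more column type plays the fourth action, which caps the row player's worst outcome. A row type is then left with an interval of MIN best responses, and he compares the best outcomes at its two ends.

If the interval is all of $[0,1]$, this comparison is a linear constraint on the points. If one end depends on a column point, the constraint is bilinear. A violated constraint makes some row type play above $4/5$. This removes the cap, after which no row type wants to play above $4/5$. ∎

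**Lemma 8.** *Given a system, one can construct in polynomial time a 3×3 game that encodes it.*

*Proof sketch.* (The full proof is in Appendix B.) The points of each player form a polygon. A type can read the slope of an edge of the opposing polygon and displace his own point horizontally in proportion to it. Between two fixed vertices, the sum of slope times width over the edges is constant. This gives linear and bilinear equations. A cycle of switches eliminates the profiles in which the polygons do not have the intended shape. ∎

Every format in part 3 of Theorem 3 contains 2×4, 3×3 or 2×2×3. Adding strictly dominated actions, or players with one constant type, does not affect the equilibria. Hence every system can be encoded in every such format.

**Corollary 9.** *For every format in part 3 of Theorem 3 and every real algebraic number $\alpha$, there is a game of that format that has a MINthenMAX-NE with probabilities in a field $K\subseteq\mathbb R$ if and only if $\alpha\in K$.*

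*Proof.* Give a variable an interval that isolates $\alpha$ among the roots of its minimal polynomial. Evaluate the polynomial by additions and multiplications, and require the result to be $0$. Use one-point intervals for constants and sufficiently wide intervals for intermediate values. The unique solution of this system generates $\mathbb Q(\alpha)$. ∎

## 5 Upper bounds

We use the following fact [4, Ch. 13]. Fix the number of variables and the degree. Then one can decide in polynomial time whether a Boolean combination of rational polynomial inequalities has a real solution. If it does, one can find a solution in a number field whose degree is bounded in terms of these two constants.

**Lemma 10.** *For every fixed format, existence of a mixed MINthenMAX-NE is in ∃ℝ. It is decidable in polynomial time if no player has more than two actions.*

*Proof.* For a given type, let $C_{j\omega}$ be the payoff of action $j$ against the vector $\omega$ of opposing types. This is a polynomial in the opponents' probabilities, and there are polynomially many vectors $\omega$. By the minimax theorem and linear programming duality, a mixed action with outcomes $(m,M)$ is a best response exactly when both of the following hold:

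- there is a distribution $\pi$ with $\sum_\omega\pi_\omega C_{j\omega}\le m$ for all $j$;
- for each $\omega$ there is a vector $\nu\ge0$ with $C_{j\omega}+\sum_{\omega'}\nu_{\omega'}(C_{j\omega'}-m)\le M$ for all $j$.

The first condition says that $m$ cannot be improved. The second says that no action guaranteeing $m$ exceeds $M$ in any state. Together they give an existential sentence of polynomial size.

Now suppose that every player has two actions; players with one action can be ignored. Let $a_i,b_i$ be the least and greatest points of player $i$. Payoffs are multi-affine and all type vectors are possible, so worst and best outcomes depend only on these $2n$ numbers. An equilibrium exists exactly when they can be chosen so that, for each $i$:

- every type of $i$ has a best response in $[a_i,b_i]$; and
- either $a_i=b_i$, or $a_i$ and $b_i$ are best responses of two distinct types.

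Each statement about a single type is a fixed first-order formula in the $2n$ numbers and his payoffs, so its quantifiers can be eliminated once and for all. What remains is a polynomial-size formula of bounded degree in $2n$ variables. ∎

*Proof of Theorem 3.* If at most one player has a choice, an equilibrium always exists. The other upper bounds are Lemma 10. The lower bounds follow from Theorem 5 and Lemmas 7 and 8. ∎

Theorem 3 and Corollary 9 should be compared with what happens without tie-breaking.

**Proposition 11.** *In games of format $2\times k$, with $k$ part of the input, an exact mixed MIN-NE can be computed in polynomial time. Its probabilities lie in a number field whose degree is bounded by an absolute constant.*

The proof is in Appendix C.

## 6 Summary and future directions

For private values and unrestricted type vectors, we separated the formats in which existence of a mixed MINthenMAX-NE is polynomial from those in which it is NP-hard. We proved ∃ℝ-completeness for all the hard formats but one. Three questions remain.

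*The format 2×3.* We do not know whether this case is in NP or is ∃ℝ-complete.

*The remaining refinements.* Theorem 5 does not cover a refinement that breaks ties between non-constant actions only at irrational worst outcomes, or never does so.

*Generic games.* Our constructions use exact indifferences and concern exact equilibria. They do not address generic payoffs or approximate equilibria.

## A Proof of Lemma 7 (Formats 2×4 and 2×2×3)

### Tests

The column player has actions $Q,P,R$ and a fourth action $O$. His types are:

- constant types playing $Q$ and $P$;
- a switch: $O$ if $b\le4/5$, else $R$;
- $N$ *free* types, restricted to $\Delta$, with payoff $0$ there.

Let $Y\subset\Delta$ consist of $P$, $Q$ and the points of the free types.

The row player has a constant type playing $0$, and a list of *tests*. A test gets a bi-affine payoff $U_z(y)$ against $y\in\Delta$, and a constant $\kappa$ against $O$. It is *safe* if every maximizer of $z\mapsto\min_\Delta U_z$ is at most $4/5$. We say that $Y$ *passes* the test if, against $Y\cup\{O\}$, the test has a best response $z\le4/5$.

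All our tests will be safe. If $b>4/5$ in an equilibrium, the switch plays $R$, so the column player's hull is $\Delta$. Then every test plays at most $4/5$, a contradiction. Hence $b\le4/5$, the switch plays $O$, and $Y$ passes all tests. Conversely, any placement of the free types that passes all tests extends to an equilibrium.

For the format 2×2×3, remove $O$ and let the switch play $Q$ in its place. Add a third player with actions $0$ and $1$. He has a constant type playing $0$, and a switch: $1$ if $b\le4/5$, else $0$. A test gets $U_z(y)$ against $0$ and $\kappa$ against $1$. Its set of outcomes is the same as before, both when $b>4/5$ and when $b\le4/5$. So it suffices to treat 2×4.

### Comparisons

Let $H(s)=\max_{y\in Y}u_s(y)$. Take $s,s'$ of opposite signs with absolute values in $[1/4,1]$, and $|c|<1$. Consider the test
$$U_z=(1-z)u_s+z(u_{s'}+c),\qquad\kappa=-5.$$
Against $Y\cup\{O\}$, its worst outcome is always $-5$. Its best outcome is convex in $z$, with end values $H(s)$ and $H(s')+c$. So $Y$ passes exactly when $H(s)\ge H(s')+c$.

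To check safety, assume by symmetry that $s>0$. The value $U_z(R)$ is at least $U_z(P)$ and $U_z(Q)$. For $z\ge4/5$,
$$U_z(P)-U_z(Q)=4\big((1-z)s+zs'\big)\le0 .$$
Finally, $U_z(P)$ has slope $(1-s)^2-(1-s')^2+c\le-1+c<0$. So $\min_\Delta U_z$ is strictly decreasing on $[4/5,1]$.

Two comparisons impose the equation $H(s)=H(s')+c$. Since $H(\pm1)=0$, comparisons also impose upper and lower bounds on $H(s)$.

### Cells

Put $\delta=1/(24N)$ and $\varepsilon=\delta^3/100$. We use $N$ *cells*, with rational centers $\sigma_j$ at mutual distance at least $4\delta$ and with $|\sigma_j|\in[1/3,1/2]$. Each cell may be made positive or negative, as needed. For $|\theta|\le1$ define
$$X_j(\theta)=H(\sigma_j+\theta\delta)+\theta^2\delta^2,$$
and impose $|X_j(\theta)|\le\varepsilon$ for $\theta\in\{-1,0,1\}$.

For a point $y_j=(p_j,q_j)$, use the coordinates $\xi_j=u_{\sigma_j}(y_j)$ and $\eta_j=2\delta(p_j-\sigma_j)$. Then
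$$u_s(y_j)=\xi_j+(s-\sigma_j)\eta_j/\delta-(s-\sigma_j)^2. \tag{1}$$

Suppose the bounds hold, and let $y_j\in Y$ attain $H(\sigma_j)$. Then $|\xi_j|\le\varepsilon$ and $\xi_j\pm\eta_j\le\varepsilon$, so $|\eta_j|\le2\varepsilon$ and $|p_j-\sigma_j|<\delta$. The $N$ points $y_j$ are thus distinct and differ from $P,Q$. They must be exactly the points of the free types.

By (1), $u_s(y_j)$ is within $\delta^2$ of $-(s-\sigma_j)^2$ whenever $|s|\le1$. For $|s-\sigma_j|\le\delta$, it follows that $u_s(y_j)\ge-2\delta^2$, while $u_s\le-8\delta^2$ on the rest of $Y$. Therefore
$$X_j(\theta)=\xi_j+\theta\eta_j\qquad(|\theta|\le1). \tag{2}$$

Conversely, any coordinates with $|\xi_j|+|\eta_j|\le\varepsilon$ give points of $\Delta$. By the same estimate these satisfy (2), and hence the bounds.

### Linear equations

Call the coordinate $\xi$ of a negative cell a *register*. Comparisons can confine a register to any closed rational interval inside $(-1,1)$. They can also equate it with any $X_j(\theta)$ of a positive cell. By (2), one new positive cell therefore imposes
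$$r''=(1-\theta)r+\theta r'$$
on three registers, for any rational $|\theta|\le1$.

This suffices for any rational equation $c_1r_1+c_2r_2+c_3r_3=0$. Scale it so that all $|c_i|\le1$. Using a register fixed at zero, define new registers $r_1'=c_1r_1$, $r_2'=c_2r_2$ and $r_3'=-c_3r_3/2$. Then impose $r_3'=(r_1'+r_2')/2$. The number of cells used does not depend on the coefficients.

### A bilinear equation

Take distinct positive cells $i,j$, and write $s=\sigma_i$ and $\sigma=\sigma_j$. Put
$$f_0=-2u_\sigma,\qquad f_1=u_s+2(1+\sigma)^2,\qquad C_\tau=(1-\tau)f_0+\tau f_1\quad(-\tfrac19\le\tau\le1).$$
On $\Delta$ we have $f_1\ge5/4$ and $|f_1-f_0|\le8$. Add two tests with $\kappa=0$ and $U_z=C_\tau$. In the first, $\tau=(10z-1)/9$. In the second, $\tau=(9-10z)/9$.

*Safety.* The value $C_\tau(Q)$ is strictly decreasing in $\tau$, while $C_\tau(P)$ and $C_\tau(R)$ are strictly increasing. Moreover,
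$$C_\tau(Q)-C_\tau(P)=8\sigma(1-\tau)-4s\tau,\qquad C_\tau(Q)-C_\tau(R)=4(1+\sigma)(1-\tau)-2(1+s)\tau .$$
Both differences are positive for $\tau\le1/2$ and non-positive for $\tau\ge3/4$. So $\min_\Delta C_\tau$ is maximized only within $[1/2,3/4]$. For both tests this means $z<4/5$.

*Passing.* Assume the cell bounds. The value $C_\tau(y_j)$ is increasing in $\tau$ and vanishes at
$$\tau_1=\frac{2\xi_j}{f_1(y_j)+2\xi_j},\qquad|\tau_1|\le2\varepsilon .$$
On the rest of $Y$ we have $f_0\ge30\delta^2$, and $|C_{\tau_1}-f_0|\le16\varepsilon$. Thus $C_{\tau_1}\ge0$ and $C_1>0$ on $Y$. Since $\kappa=0$, the MIN best responses are exactly $\tau\in[\tau_1,1]$.

The value $f_0(Q)$ exceeds $f_0(P)$ and $f_0(R)$ by more than $2$. So the best outcome at $\tau_1$ is
$$C_{\tau_1}(Q)=2(1+\sigma)^2-(1+s)^2\tau_1 .$$
The best outcome at $\tau=1$ is $2(1+\sigma)^2+\xi_i$.

If these two values differ, convexity makes the better end the unique best response. That end has $z>4/5$ in one of the two tests. If they are equal, both ends are best responses, and each test has one with $z<1/5$. So $Y$ passes both tests exactly when $\xi_i=-(1+s)^2\tau_1$. By (1), this is the equation
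$$\xi_i(\alpha+3\xi_j+\beta\eta_j)+\gamma\xi_j=0, \tag{3}$$
where
$$\alpha=2(1+\sigma)^2-(s-\sigma)^2,\qquad\beta=(s-\sigma)/\delta,\qquad\gamma=2(1+s)^2 .$$
Note that $0<\alpha\le9/2$, $|\beta|\ge4$ and $\gamma\ge32/9$.

### The system

Put $\rho=\varepsilon/(12B)$. Represent each variable $x$ by a register $\tilde x=\rho x$, confined to $\rho I_x$. Additions are linear equations.

For $x_1x_2=x_3$, take two new positive cells satisfying (3), and new registers $r=X_j(0)$ and $r'=X_j(1)$. Impose
$$\xi_i=\tilde x_1,\qquad 3r+\beta(r'-r)=\tilde x_2,\qquad\alpha\tilde x_1+\gamma r+\rho\tilde x_3=0 .$$
Equation (3) then becomes $\tilde x_1\tilde x_2=\rho\tilde x_3$, that is, $x_1x_2=x_3$. The number $N$ of cells is linear in the size of the system, and is known before any coefficient is chosen.

An equilibrium thus yields a solution. Conversely, take a solution, compute the registers from it, and set every unconstrained $\eta$ to zero. In each product we get $|r|\le2\rho B$ and $|r'-r|\le2\rho B$, so all registers have absolute value at most $4\rho B$. Every cell then has $|\xi|+|\eta|\le12\rho B=\varepsilon$, and all tests are passed.

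Both directions use only field operations, including the choice of $z=0$ or $\tau=\tau_1$ for the tests. So the game encodes the system. ∎

## B Proof of Lemma 8 (Format 3×3)

Both players choose points of $\Delta$. In describing a type, we write $(p,q)$ for his own point and $(p',q')$ for the opponent's.

Let $N$ be a positive multiple of $5$, and put
$$\delta=\frac1{2N},\qquad\sigma_j=-\frac12+j\delta,\qquad\mu_j=\sigma_j-\frac\delta2,\qquad F_j=(\sigma_j,1-\sigma_j^2).$$
The segment $F_{j-1}F_j$ has slope $-2\mu_j$.

### Control types

Each player has a constant type playing $Q$. Each also has a type restricted to $\{Q,P\}$ with payoff $(\frac12-p)p'$. Since the opponent has a type at $Q$, this type plays $p\ge1/2$. This holds for both players, so by Lemma 4 the type plays exactly $P'=(1/2,0)$.

Call a player *clean* if all his points satisfy $q\le\frac74(p+1)$, and *unmarked* if they all satisfy $p\le3/4$. The first inequality is strict at $P'$ and the second at $Q$. So Lemma 4 provides the following switches:

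- for each player: $Q$ if the opponent is clean, else $R$;
- for Player 2: $P$ if Player 1 is clean, else $Q$;
- for Player 2: $P$ if Player 1 is unmarked, else $Q$;
- for Player 1: $Q$ if Player 2 is unmarked, else $P$.

A player who plays any point of the side $QR$ other than $Q$ is not clean.

### Reading a slope

The upper boundary of a player's hull is the graph of a concave function $\Phi$. Its domain contains $[-1,1/2]$, its values lie in $[0,2]$, and $\Phi(-1)=0$. Hence its supergradients at $\mu_0,\dots,\mu_{N+1}$ lie in $[-5,5]$. Where the derivative exists, write
$$h_e=\Phi'(\mu_e)+2\mu_e$$
for the *deviation* of edge $e$.

Consider a type with payoff
$$\tau\,(p'-\mu_e)-q', \tag{4}$$
where $\tau$ is an affine function of his own point. His worst outcome is $-\max\big(q'-\tau(p'-\mu_e)\big)$, with the maximum over the opponent's points. This is concave in $\tau$. It is largest exactly when $\tau$ is a supergradient of the opponent's $\Phi$ at $\mu_e$, and is strictly monotone on either side of these values.

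### Pins, movers and guards

Each player has one type for each $j=0,\dots,N$.

If $5$ divides $j$, this type is a *pin*. His payoff is the inner product of $(p,q)-F_j$ and $(p',q')-G$, where $G=(\mu_0,1/8)$. When $G$ is interior to the opponent's hull, his unique best response is $F_j$.

Otherwise the type is a *mover*, and we write his abscissa as $\sigma_j+v_j$. There are two kinds.

- An idle mover has payoff $(p-\sigma_j)p'$. His best responses are the points with $v_j=0$.
- A reading mover has payoff (4) with $\tau=-2\mu_e+(p-\sigma_j)/\lambda_j$, for some edge $1\le e\le N$ and some $0<|\lambda_j|\le\delta/40$. He always plays $|v_j|\le\delta/4$. If the opponent's $h_e$ exists, his best responses are all the points with $v_j=\lambda_jh_e$.

A *guard* is restricted to $\{Q,R\}$ and has payoff (4) with $\tau=\tau_0-w$, where $w$ is his probability of $R$. He plays $Q$ only if the opponent's $\Phi$ has a supergradient of at least $\tau_0$ at $\mu_e$. If $\Phi'(\mu_e)$ exists and is at least $\tau_0$, then $Q$ is his unique best response. Taking $\tau=\tau_0+w$ gives a guard for the reverse inequality.

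For each player and each edge $e=1,\dots,N$, we will specify a closed interval in $[-\delta/2,\delta/2]$ for $h_e$. We give his opponent two guards for this interval, and also guards for $h_0\ge0$ and $h_{N+1}\le0$.

### The shape of an equilibrium

Suppose one player is not clean. Then the other has a type at $R$, so neither is clean and both have a type at $R$. The point $G$ is interior to the triangle $QP'R$, so the pins play their points $F_j$. No pin, mover or guard has $p>3/4$.

The last three switches now say that Player 2 is marked exactly when Player 1 is unmarked, and that Player 1 is marked exactly when Player 2 is marked. This is impossible.

So both players are clean, and every guard plays $Q$. The guard at $\mu_0$ gives a supergradient greater than $1$, so $\Phi(\mu_0)\ge1+\mu_0>1/8$. Hence $G$ is interior to both hulls, and the pins play their points.

All types other than pins and movers play $Q$, $P'$ or $P$. Thus each player has exactly one point with abscissa in $(\mu_j,\mu_{j+1})$, for $j=0,\dots,N$, and none with abscissa $\mu_j$. All deviations therefore exist and obey the guards.

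Consecutive slopes differ by $2\delta+h_j-h_{j+1}\ge\delta$. So the points of the pins and movers are consecutive vertices of the graph of $\Phi$.

Consider a *block* of five edges between consecutive pins. Index it locally, with $v_0=v_5=0$. Its total rise is fixed by the pins, so
$$\sum_{k=1}^5(-2\mu_k+h_k)(\delta+v_k-v_{k-1})=\sum_{k=1}^5(-2\mu_k)\delta .$$
Equivalently,
$$\sum_{k=1}^5h_k(\delta+v_k-v_{k-1})+2\delta\sum_{k=1}^4v_k=0. \tag{5}$$

### The system

Put $\lambda=\delta/40$, $\rho=\delta/(2B)$ and $\nu=\lambda^2\rho/\delta$, and write $\tilde x=\rho x$. We use the blocks below. A *free* deviation has the interval $[-\delta/2,\delta/2]$, and a deviation not mentioned has the interval $\{0\}$.

| For each | Owner | Deviations | $(v_1,v_2,v_3,v_4)$ | Equation (5) |
|---|---|---|---|---|
| variable $x$ | 2 | $h_1=\tilde x\in\rho I_x$; $h_2$ free | $0$ | $h_2=-\tilde x$ |
| $x_1+x_2=x_3$ | 1 | none | $(\lambda\tilde x_1,\lambda\tilde x_2,-\lambda\tilde x_3,0)$ | $\tilde x_1+\tilde x_2=\tilde x_3$ |
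| $x_1x_2=x_3$ | 1 | $h_1=t$ free | $(0,\lambda\tilde x_1,0,0)$ | $t=-2\lambda\tilde x_1$ |
| (same) | 1 | $h_1=t'$ free | $(\lambda\tilde x_2,-\lambda\tilde x_2,\lambda\tilde x_1,\nu\tilde x_3)$ | $t'(\delta+\lambda\tilde x_2)+2\delta(\lambda\tilde x_1+\nu\tilde x_3)=0$ |
| (same) | 2 | none | $(\lambda t,-\lambda t',0,0)$ | $t=t'$ |

Every non-zero displacement is a permitted multiple of an opposing deviation. Add blocks with no deviations or displacements so that both players have the same number of blocks. This number determines $N$.

Eliminating $t$ and $t'$ from the last three rows gives $\lambda^2\tilde x_1\tilde x_2=\delta\nu\tilde x_3$, that is, $x_1x_2=x_3$. So an equilibrium yields a solution.

Conversely, a solution determines deviations and displacements that respect all the intervals and satisfy (5). For each player, draw the polygonal line from $F_0$ with these slopes and abscissae. By (5) it passes through all the pins.

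Extend this line by the segments $QF_0$ and $F_NP$, whose slopes are $3/2$ and $-1$. The result is concave and satisfies the guards at $\mu_0$ and $\mu_{N+1}$. Its slopes lie in $[-1,3/2]$, so it lies in $\Delta$ and satisfies $q\le\frac74(p+1)$. It also passes above $G$.

Put the pins and movers at its vertices and the guards at $Q$. Let the first switch of each player play $Q$, and the other three switches play $P$, $Q$ and $P$, in the order listed. The remaining control types play $Q$ and $P'$. Both players are then clean and marked, and every type best-responds.

Both directions use only field operations, so the game encodes the system. ∎

## C Proof of Proposition 11 (Finding a MIN-NE)

We first reduce the column player's responses to a two-parameter family.

Fix a column type $s$. As $z$ increases from $0$ to $1$, his pure best reply to the single point $z$ can be chosen to change at most $k-1$ times, at rational points. At each change, the slope of his payoff in $z$ increases.

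Let $z$ run from $0$ to $1$, pausing at each change while the types concerned move linearly from the old reply to the new one. This gives a continuous piecewise linear path
$$r\mapsto\big(z(r),(y_s(r))_s\big),\qquad r\in[0,1],$$
of polynomial size. Along it, $z(r)$ is non-decreasing and $y_s(r)$ is a best reply to $z(r)$. The slope $\theta_s(r)$ in $z$ of the payoff from $y_s(r)$ is continuous and non-decreasing.

Let $r_s$ be a rational zero of $\theta_s$. If there is none, put $r_s=0$ when $\theta_s>0$ and $r_s=1$ when $\theta_s<0$. For $\alpha\le\beta$, let $\bar r_s$ be the point of $[\alpha,\beta]$ nearest to $r_s$.

If $\theta_s(\bar r_s)>0$ then $\bar r_s=\alpha$, and if $\theta_s(\bar r_s)<0$ then $\bar r_s=\beta$. In all cases, $z(\bar r_s)$ minimizes the payoff from $y_s(\bar r_s)$ over $[z(\alpha),z(\beta)]$. The pair is thus a saddle point. So $y_s(\bar r_s)$ is a MIN best response to any row strategy with extreme points $z(\alpha)$ and $z(\beta)$.

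Let $D_t(\alpha,\beta)$ be the interval of MIN best responses of row type $t$ to these column actions. Call $(\alpha,\beta)$ *good* if:

- every $D_t$ meets $[z(\alpha),z(\beta)]$; and
- either $z(\alpha)=z(\beta)$, or these two numbers are best responses of two distinct row types.

A good pair gives a MIN-NE in which every row type plays $z(\alpha)$, $z(\beta)$ or an endpoint of his $D_t$. All its probabilities lie in $\mathbb Q(\alpha,\beta)$.

A good pair exists. Consider the correspondence on vectors $(x_t)_t$ in $[0,1]$, indexed by the row types, given by
$$(x_t)_t\mapsto\prod_t z^{-1}\Big(D_t\big(\min_{t'}x_{t'},\ \max_{t'}x_{t'}\big)\Big).$$
It has a closed graph and non-empty convex values, so by Kakutani's theorem it has a fixed point. The least and greatest coordinates of that point form a good pair.

It remains to find one. By concavity, $D_t$ meets an interval $[a,b]$ exactly when both of the following hold:

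- $b=1$, or some column type that is worst for $t$ at $b$ gives $t$ a payoff of non-positive slope in $z$;
- $a=0$, or some column type that is worst for $t$ at $a$ gives $t$ a payoff of non-negative slope in $z$.

Membership in $D_t$ is the case $a=b$.

The breakpoints of the path and the numbers $r_s$ cut the domain of $(\alpha,\beta)$ into polynomially many pieces. On each piece, $z(\alpha)$, $z(\beta)$ and all $y_s(\bar r_s)$ are affine. Goodness is therefore a polynomial-size Boolean combination of inequalities of degree at most two in two variables. The fact quoted in Section 5 finds a good pair in polynomial time, in a number field of bounded degree. ∎
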